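\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of Subset-Based Instance Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick, Kulesza, Sun and Suresh showed that monotone properties of real-valued datasets have subset-optimal private estimators. On each dataset, such an estimator competes with the best private algorithm designed for the large subsets of that dataset. We give a short, self-contained proof of this theorem, with better constants and without the monotonicity assumption. The estimator is a single private median of a list of max--min values of the property, and its privacy rests on one set intersection. The proof needs no private thresholds, no noisy estimate of the dataset size, and no composition theorem. For monotone properties the list is obtained by sliding a window over the sorted data, which also gives an efficient algorithm for means. The argument extends to properties with values in a metric space.
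\end{abstract}

\section{Introduction}

A statistic can be very sensitive to new data points and yet barely move when a few existing points are deleted. \citet{dick2023subset} turned this observation into a benchmark for differentially private estimation. The benchmark algorithm is chosen with knowledge of the dataset $D$, and it is tested only on subsets of $D$ that miss at most $1/\eps$ points. Their main theorem says that, for a monotone property $\theta$, one algorithm matches this benchmark on all datasets, at the price of a logarithmic factor in the privacy parameter.

How much machinery does this require? The original proof privately finds two thresholds, perturbs and prunes the data, controls the pruned data by stochastic dominance, and then runs the inverse sensitivity mechanism. A shorter route goes through the later work of \citet{linder2025privately}. It releases a noisy dataset size, uses that size to build an auxiliary function that grows under insertions, and passes this function to the shifted inverse mechanism of \citet{fang2022shifted}. Both routes begin with a private preprocessing stage, whose privacy cost and failure probability must be carried through the analysis.

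We show that no such stage is needed. To see the idea, sort the data as $x_1\le\dots\le x_n$, take $k=\lfloor1/\eps\rfloor<n$, and compute the means of the $k+1$ windows
\[
\{x_1,\dots,x_{n-k}\},\quad \{x_2,\dots,x_{n-k+1}\},\quad\dots,\quad\{x_{k+1},\dots,x_n\}.
\]
Every window is a subset on which the benchmark is tested, so any number between the first and last of these means is a good answer. A new data point may change all $k+1$ means. However, it cannot push any of them past its neighbors in the old list. The rank of a fixed number in the list therefore changes by at most one, which is all that the usual private median algorithm requires.

The proof becomes shorter still if we do not sort. Let one player delete up to $i$ points to raise $\theta$, and then let a second player delete up to $k-i$ points to lower it. For the mean, the outcomes for $i=0,\dots,k$ are the window means above. For \emph{every} property, the outcomes on neighboring datasets interleave in the same way.

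Section~\ref{sec:setting} fixes the setting and discusses earlier work. Section~\ref{sec:main} contains the entire proof of the main theorem. Sections~\ref{sec:monotone} and~\ref{sec:metric} give consequences for efficient estimation and for higher dimensions.

\section{Problem formulation}\label{sec:setting}

We work in the setting of \citet{dick2023subset}. A dataset is a finite multiset of points in $[-R,R]$, and all set operations respect multiplicities. Let $d(D,D')=|D\setminus D'|+|D'\setminus D|$.

\begin{definition}[Differential privacy \citep{dwork2006calibrating}]
An algorithm $A$ is $\eps$-DP if $\Pr[A(D)\in E]\le e^{\eps}\Pr[A(D')\in E]$ for all measurable $E$ whenever $d(D,D')\le1$. We write $\cA_\eps$ for the class of these algorithms.
\end{definition}

A property $\theta$ assigns a number in $[-R,R]$ to each dataset.\footnote{This includes the empty dataset, which occurs in \eqref{eq:risk} when $|D|\le1/\eps$. If $\theta(\emptyset)$ has no natural meaning, give it any value that $\theta$ takes. For the mean $\mu$ we use $\mu(\emptyset)=0$.} For an integer $m\ge0$, let
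\[
N_m(D)=\{S\subseteq D:\ |D\setminus S|\le m\}.
\]
Throughout, $k=\lfloor 1/\eps\rfloor$. The \emph{subset-based risk} for a loss $\ell:\RR\times\RR\to[0,\infty)$ is
\begin{equation}\label{eq:risk}
R(D,\eps)=\inf_{A\in\cA_\eps}\ \max_{T\in N_k(D)}\ \EE\,\ell(A(T),\theta(T)).
\end{equation}

\begin{definition}[Subset optimality \citep{dick2023subset}]
An algorithm is \emph{subset-optimal}, with parameters $(\alpha,b,c)$, if it is $c\eps$-DP and its expected loss on each dataset $D$ is at most $\alpha R(D,\eps)+b$.
\end{definition}

We use three assumptions on the loss, all implied by those of \citet{dick2023subset}.
\begin{itemize}
\item[(L1)] $\ell$ is symmetric and obeys the triangle inequality.
\item[(L2)] $\ell(u,t)\le\ell(u,s)$ whenever $u\ge t\ge s$.
\item[(L3)] $\ell(s,t)\le L|s-t|$ for some constant $L>0$.
\end{itemize}

\textbf{Notation.} Let $B=\sup_{D,D'}\ell(\theta(D),\theta(D'))$. By (L3), $B\le2LR$. The $m$ lowest points of $D$ form $L_m(D)$, and the $m$ highest form $U_m(D)$. Logarithms are natural.

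\subsection{Our Contributions}

\paragraph{A short proof of the main theorem.}
Theorem~3 of \citet{dick2023subset} assumes in addition that $\theta$ is monotone under stochastic dominance and Lipschitz in the data points. For $\beta>0$, $c_\eps=128\log(6RB/(L\beta^2))$ and $0<\eps<1/c_\eps$, it asserts that some $c_\eps\eps$-DP algorithm $A$ satisfies
\begin{equation}\label{eq:original}
\EE\,\ell(A(D),\theta(D))\le 2e^2R(D,\eps)+7L\beta\qquad\text{for all }D.
\end{equation}
We prove this with a different algorithm (Theorem~\ref{thm:main}). We drop both additional assumptions and the upper bound on $\eps$, and we reduce the constants $(128,\,2e^2,\,7)$ to $(4,\,3(1+e),\,4)$. The proof invokes no outside results. Table~\ref{tab:compare} compares its ingredients with those of the earlier routes.

\paragraph{Consequences of the same construction.}
For monotone properties, our algorithm evaluates $\theta$ at most $k+1$ times (Lemma~\ref{lem:window}). It recovers the mean estimation bound in Theorem~1 of \citet{dick2023subset}, under a condition on $|D|$ that is implicit in their proof and necessary up to a constant (Theorem~\ref{thm:mean} and Remark~\ref{rem:size}). A change of score handles properties with values in a metric space (Theorem~\ref{thm:metric}).

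\begin{table}[ht]
\centering
\caption{Three routes to subset optimality. All three also use rounding and a two-point lower bound on $R(D,\eps)$.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{2.9cm}|p{3.9cm}|p{3.9cm}|p{3.4cm}|}
\hline
 & \citet{dick2023subset} & Via \citet{linder2025privately} & This work\\ \hline
Private steps & Two thresholds, then inverse sensitivity & Noisy size, then shifted inverse & One median\\ \hline
Structural facts & Rank errors, tie breaking, dominance after pruning & Properties of monotonization, interleaving & Interleaving\\ \hline
Random errors to control & Three & Two & One\\ \hline
Composition & Yes & Yes & No\\ \hline
Properties covered & Monotone and Lipschitz & All & All\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}\label{sec:related}

\paragraph{Down sensitivity.}
\citet{fang2022shifted} treat functions that cannot decrease when a point is added. Their shifted inverse mechanism lists the smallest values reachable with $0,1,2,\dots$ deletions, observes that the lists for neighboring datasets interleave, and applies the exponential mechanism. The plan of selecting from an interleaved list is theirs, and we follow it. \citet{brown2026privately} obtain such lists more efficiently by subsampling. The monotonicity required in these two papers fails for means and medians.

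The closest work to ours is the Sens-o-Matic mechanism of \citet[Theorem~3.1]{linder2025privately}. It handles any function $f$ with finite range $\cY\subset\RR$. It is $\rho$-DP, and with probability $1-\eta$ it returns a value between the minimum and maximum of $f$ on $N_m(D)$, where $m=O(\rho^{-1}\log(|\cY|/\eta))$. Together with rounding and a two-point lower bound, this already gives \eqref{eq:original} without monotonicity, up to the constant in $c_\eps$. It is the simplest earlier route that we know. Written out, it selects from the list
\begin{equation}\label{eq:sens}
\min_{S\in N_i(D)}\ \max_{T\subseteq S,\ |T|\ge h} f(T),\qquad i=0,1,2,\dots,
\end{equation}
where the floor $h$ is computed from $|D|$ with Laplace noise and an empty maximum receives a default value. A noisy floor appears earlier in \citet{kohli2023differential}.

Thus the guarantee in our Lemma~\ref{lem:select} is due, up to constants, to Linder et al., and nested extrema over subsets are already present in their mechanism. What we add is the list \eqref{eq:game}. It uses two complementary deletion budgets, and it interleaves without any floor.

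\paragraph{Private medians and lower bounds.}
Our selection step is the standard private median based on the exponential mechanism of \citet{mcsherry2007mechanism}; see, for example, \citet{smith2011privacy} and \citet{feldman2017generalization}. Lemma~\ref{lem:lower} is the usual two-point argument, used in this context by \citet{asi2020near} and \citet{dick2023subset}. We prove both in full.

\paragraph{Higher dimensions.}
\citet{dick2023subset} ask whether subset optimality can be achieved in high dimensions. For functions with a finite range $\cY\subset\RR^d$, \citet{afzali2026private} give a $\rho$-DP algorithm that, with probability $1-\eta$, outputs a point in the convex hull of $f(N_m(D))$, where $m=O(\rho^{-1}d^3\log(|\cY|/\eta))$. Our Theorem~\ref{thm:metric} only controls the distance to the true value. That weaker guarantee suffices for subset optimality, and it avoids the factor $d^3$.

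\section{Subset-Optimal Estimation of Arbitrary Properties}\label{sec:main}

This section proves the following theorem. It implies \eqref{eq:original}, since $3(1+e)<2e^2$.

\begin{theorem}\label{thm:main}
Let $\theta$ be any property and let $\ell$ satisfy (L1)--(L3). Let $\eps,\beta>0$, and suppose that $c=4\log\frac{6RB}{L\beta^2}$ is positive. There is a $c\eps$-DP algorithm $A$ such that, for every dataset $D$,
\[
\EE\,\ell(A(D),\theta(D))\le 3(1+e)\,R(D,\eps)+4L\beta .
\]
\end{theorem}

We start with the lower bound on the risk. It says that the value of $\theta$ on any large subset is an acceptable answer.

\begin{lemma}\label{lem:lower}
If $T\in N_k(D)$, then $\ell(\theta(D),\theta(T))\le(1+e)R(D,\eps)$.
\end{lemma}
\begin{proof}
Let $A\in\cA_\eps$. Deleting points one at a time shows that the law of $A(D)$ is at most $e^{k\eps}\le e$ times the law of $A(T)$. Hence, by (L1),
\begin{align*}
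\ell(\theta(D),\theta(T))&\le\EE\,\ell(A(D),\theta(D))+\EE\,\ell(A(D),\theta(T))\\
&\le\EE\,\ell(A(D),\theta(D))+e\,\EE\,\ell(A(T),\theta(T)).
\end{align*}
Bound the last two expectations by the maximum in \eqref{eq:risk}, and take the infimum over $A$.
\end{proof}

\subsection{Interleaved Values}

Fix an integer $m\ge0$ and any real-valued function $f$ on datasets. Define
\begin{equation}\label{eq:game}
y_i(D)=\max_{S\in N_i(D)}\ \min_{T\in N_{m-i}(S)} f(T),\qquad i=0,\dots,m.
\end{equation}
Note that $y_0(D)$ and $y_m(D)$ are the minimum and maximum of $f$ on $N_m(D)$.

\begin{lemma}\label{lem:interleave}
If $d(D,D')\le1$ and $0\le i<m$, then $y_i(D)\le y_{i+1}(D')$. In particular, $y_0(D)\le\dots\le y_m(D)$.
\end{lemma}
\begin{proof}
Let $S$ attain the maximum in $y_i(D)$, and put $S'=S\cap D'$. Then $S'$ misses at most $i+1$ points of $D'$ and at most one point of $S$. Thus $S'\in N_{i+1}(D')$ and $N_{m-i-1}(S')\subseteq N_{m-i}(S)$, so
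\[
y_{i+1}(D')\ \ge\min_{T\in N_{m-i-1}(S')}f(T)\ \ge\min_{T\in N_{m-i}(S)}f(T)\ =\ y_i(D).\qedhere
\]
\end{proof}

Algorithm~\ref{alg:main} releases a private median of these values.

\begin{algorithm}[ht]
\caption{Median of max--min values}\label{alg:main}
\textbf{Input:} Dataset $D$, function $f$ into a fixed finite set $\cY\subset\RR$, depth $m$, privacy parameter $\rho>0$.
\begin{algorithmic}[1]
\STATE Compute $y_0(D),\dots,y_m(D)$ from \eqref{eq:game}.
\STATE For $t\in\cY$, let $s_D(t)=\max\bigl(\#\{i:y_i(D)<t\},\ \#\{i:y_i(D)>t\}\bigr)$.
\STATE Output $t\in\cY$ with probability proportional to $\exp(-\rho\, s_D(t)/2)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
Algorithm~\ref{alg:main} is $\rho$-DP. Its output lies outside $[y_0(D),y_m(D)]$ with probability at most $|\cY|e^{-\rho(m+1)/4}$.
\end{lemma}
\begin{proof}
Let $d(D,D')\le1$. By Lemma~\ref{lem:interleave}, $y_i(D)>t$ implies $y_{i+1}(D')>t$ for $i<m$, and $y_i(D)<t$ implies $y_{i-1}(D')<t$ for $i>0$. So $s_{D'}(t)\ge s_D(t)-1$, and by symmetry $|s_D(t)-s_{D'}(t)|\le1$. Each weight in Step~3 therefore changes by a factor of at most $e^{\rho/2}$, and so does their sum. This proves privacy.

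The median $y_{\lfloor m/2\rfloor}(D)$ belongs to $\cY$ and has score at most $(m+1)/2$. Every $t$ outside $[y_0(D),y_m(D)]$ has score $m+1$, so it is chosen with probability at most $e^{-\rho(m+1)/4}$. Now sum over these $t$.
\end{proof}

\subsection{Property Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B\le4L\beta$, output a fixed value of $\theta$. Otherwise $\beta<R$, because $B\le2LR$. Partition $[-R,R]$ into at most $3R/\beta$ intervals of length at most $\beta$. In each interval that contains a value of $\theta$, choose one such value, and let $\cY$ be the set of chosen values. Let $f(D)$ be the chosen value in the interval containing $\theta(D)$.

Run Algorithm~\ref{alg:main} with $m=k$ and $\rho=c\eps$, and call the output $t$. By Lemma~\ref{lem:select} this is $c\eps$-DP. Since $\eps(k+1)>1$, the event $t\notin[y_0,y_k]$ has probability at most $(3R/\beta)e^{-c/4}\le L\beta/B$. The loss never exceeds $B$, so this event contributes at most $L\beta$ to the expected loss.

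Now suppose $y_0\le t\le y_k$. Both endpoints are values of $f$ on $N_k(D)$. By Lemma~\ref{lem:lower}, (L1) and (L3), each is within $\ell$-distance $\Delta=(1+e)R(D,\eps)+L\beta$ of $\theta(D)$. By (L1) and (L2),
\[
\ell(\theta(D),t)\le\ell(\theta(D),y_k)+\ell(y_k,t)\le\ell(\theta(D),y_k)+\ell(y_k,y_0)\le3\Delta .
\]
The expected loss is therefore at most $3\Delta+L\beta$, as claimed.
\end{proof}

\subsection{Intuition}

The two budgets in \eqref{eq:game} correspond to the two ways in which a dataset can change. If a point is inserted, the first player uses one extra deletion to remove it and returns to the old position. If a point is removed, the first player can regard it as a deletion that the second player has already made. In both cases, passing one deletion from the second player to the first compensates for the change. This is the step from $i$ to $i+1$.

In \eqref{eq:sens}, the second player is instead limited by an absolute size $h$. Accuracy requires $h$ to be close to $|D|$, while the interleaving argument requires neighboring datasets to use the same $h$. This is why $h$ is released privately first. The budgets $i$ and $m-i$ do not depend on the data, so there is nothing to release.

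\section{Efficient algorithm for monotone properties}\label{sec:monotone}

For a general $f$, computing \eqref{eq:game} may require examining all of $N_m(D)$. For the properties considered by \citet{dick2023subset}, it reduces to the windows of the introduction.

\begin{definition}[Monotone property]
For nonempty datasets, write $D\preceq D'$ if, for each $v$, the fraction of points that are at most $v$ is no larger in $D'$ than in $D$. A function $f$ is \emph{increasing} if $D\preceq D'$ implies $f(D)\le f(D')$. It is \emph{monotone} if $f$ or $-f$ is increasing.
\end{definition}

\begin{lemma}\label{lem:window}
Let $f$ be increasing and $D=\{x_1\le\dots\le x_n\}$. If $n>m$, then
\[
y_i(D)=f(\{x_{i+1},\dots,x_{n-m+i}\}).
\]
If $n\le m$, then $y_i(D)=\max\{g_{n-m+i},\min\{f(\emptyset),g_{i+1}\}\}$. Here $g_j=f(\{x_j\})$ for $1\le j\le n$, while $g_j=-\infty$ for $j<1$ and $g_j=+\infty$ for $j>n$.
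\end{lemma}

The proof is in Appendix~\ref{app:window}. The rounding used for Theorem~\ref{thm:main} preserves order, so $f$ is increasing whenever $\theta$ is. In that case the algorithm needs at most $k+1$ evaluations of $\theta$. If $-\theta$ is increasing, we run it on $-f$ and negate the output.

For means, we can use a larger depth to move the logarithmic factor from the privacy parameter to the error. Take $\theta=\mu$ and $\ell(s,t)=|s-t|$.

\begin{theorem}\label{thm:mean}
Let $0<\eps\le1$, $0<\gamma\le R\eps/2$ and $\lambda=\log(3R\eps/\gamma)$. There is an $\eps$-DP algorithm that uses $O(n\log n+\lambda/\eps)$ arithmetic operations on datasets of size $n$, and whose output $\hat\mu$ satisfies
\[
\EE\,|\hat\mu-\mu(D)|\le64(1+e)\,\lambda\,R(D,\eps)+\frac{2\gamma}{\eps}\qquad\text{whenever }n=|D|\ge\frac{16\lambda}{\eps}.
\]
\end{theorem}
\begin{proof}
Put $\beta=\gamma/\eps$. Let $\cY$ be the multiples of $\beta$ in $[-R,R]$, so that $|\cY|\le3R/\beta=e^\lambda$. Let $f$ be $\mu$ rounded toward zero to a point of $\cY$. Run Algorithm~\ref{alg:main} with $\rho=\eps$ and $m=\lfloor8\lambda/\eps\rfloor$. By Lemma~\ref{lem:window}, sorting and prefix sums give all the $y_i$. These values split $\cY$ into at most $2m+3$ runs of constant score. We sample a run and then a uniform point in it, which gives the operation count.

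Let $n\ge16\lambda/\eps$, so that $1\le k\le m\le n/2$. For $j\le n/2$, put
\[
G_j=\mu(D\setminus L_j(D))-\mu(D\setminus U_j(D))=\frac1{n-j}\sum_{r=1}^{j}(x_{n+1-r}-x_r).
\]
The two means defining $G_m$ lie on either side of $\mu(D)$, and they round to $y_m$ and $y_0$. By Lemma~\ref{lem:select}, the error exceeds $G_m+\beta$ with probability at most $e^{\lambda-2\lambda}=\beta/(3R)$. It never exceeds $2R$, so its expectation is at most $G_m+2\beta$.

The summands above are nonnegative and nonincreasing in $r$, and $k\ge1/(2\eps)$. Hence
\[
G_m\le\frac mk\cdot\frac{n-k}{n-m}\,G_k\le32\lambda\,G_k .
\]
Finally, two applications of Lemma~\ref{lem:lower} give $G_k\le2(1+e)R(D,\eps)$.
\end{proof}

\begin{remark}\label{rem:size}
This is the bound $O(R(D,\eps)\log(R\eps/\gamma)+\gamma/\eps)$ of \citet[Theorem~1]{dick2023subset}, with privacy parameter $\eps$ in place of $3\eps$. (For $\gamma>R\eps/2$, the constant output $0$ has error at most $2\gamma/\eps$.) Their statement has no condition on $n$, but their proof uses one. It applies their Lemma~6, which permits at most $n/2$ deletions, to as many as $\frac1\eps+\frac4\eps\log(2R^2n^3\eps/\gamma^2)$ points. If that number is at most $n/2$, then our condition holds. Appendix~\ref{app:packing} shows that, when $R\eps/\gamma$ is large, every algorithm needs a condition of this order. Theorem~\ref{thm:main} has no such condition.
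\end{remark}

\section{Implications for higher dimensions}\label{sec:metric}

Lemmas~\ref{lem:lower} and~\ref{lem:interleave} use no order on the data points or on the values of $\theta$. We may therefore let the points come from any domain and let $\theta$ take values in any metric space, with $\ell$ as its metric. Define $R(D,\eps)$ and $B$ as before.

\begin{theorem}\label{thm:metric}
Let $\eps>0$ and $0<\gamma<B<\infty$. Let $\cY$ be a finite set of values of $\theta$ such that every value of $\theta$ is within distance $\gamma$ of $\cY$. For $c=4\log(|\cY|B/\gamma)$, there is a $c\eps$-DP algorithm $A$ such that, for every $D$,
\[
\EE\,\ell(A(D),\theta(D))\le2(1+e)R(D,\eps)+2\gamma .
\]
\end{theorem}
\begin{proof}
For $t\in\cY$, let $y_i^t(D)$ be given by \eqref{eq:game} with $m=k$ and $f(T)=\ell(t,\theta(T))$. Output $t$ with probability proportional to $\exp(-c\eps\, s_D(t)/2)$, where now
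\[
s_D(t)=\#\Bigl\{0\le i\le k:\ y_i^t(D)>\min_{u\in\cY}y_{k-i}^u(D)\Bigr\}.
\]
By Lemma~\ref{lem:interleave}, if an index $i<k$ is counted for $D$, then $i+1$ is counted for every neighbor $D'$. Scores thus change by at most one, and privacy follows as in Lemma~\ref{lem:select}.

Let $j=\lfloor k/2\rfloor$, and let $t^*$ minimize $y_j^t(D)$ over $t\in\cY$. For $i\le j$ and every $u$, we have $y_i^{t^*}\le y_j^{t^*}\le y_j^u\le y_{k-i}^u$. So $s_D(t^*)\le k-j\le(k+1)/2$. Outputs of score $k+1$ therefore have total probability at most $|\cY|e^{-c/4}=\gamma/B$, and they contribute at most $\gamma$ to the expected loss.

Any other output $t$ has an uncounted index, so $y_0^t\le y_k^u$ for every $u$. Take $u$ within $\gamma$ of $\theta(D)$. By Lemma~\ref{lem:lower}, $y_k^u\le\gamma+(1+e)R(D,\eps)$. Hence some $T\in N_k(D)$ has $\ell(t,\theta(T))\le\gamma+(1+e)R(D,\eps)$. Applying Lemma~\ref{lem:lower} to this $T$ gives $\ell(t,\theta(D))\le\gamma+2(1+e)R(D,\eps)$.
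\end{proof}

If $\theta$ takes values in a ball of radius $R$ in a $d$-dimensional normed space, the usual volume argument gives $|\cY|\le(1+2R/\gamma)^d$. Then $c=O(d\log(R/\gamma))$ for $\gamma\le R/2$. This order is necessary for the mean when $R/\gamma$ is large (Appendix~\ref{app:packing}). We make no claim about the running time of this algorithm.

\section{Conclusion}

Subset optimality follows from a two-point lower bound, one private median, and the inequality $y_i(D)\le y_{i+1}(D')$. This inequality holds for every property. Monotonicity is needed only to compute the values $y_i$ quickly.

\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

We first note that
\begin{equation}\label{eq:dom}
T\subseteq S\ \text{ and }\ |T|\ge w\ge1\quad\Longrightarrow\quad L_w(S)\preceq T\preceq U_w(S).
\end{equation}
Indeed, the fraction of $L_w(S)$ that is at most $v$ equals $\min\{1,\#\{x\in S:x\le v\}/w\}$, and this is at least the corresponding fraction of $T$. The second relation follows in the same way by counting points above $v$. Write $b=m-i$ for the budget of the second player.

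\medskip\noindent\textbf{Case $n>m$.} Let $w=n-m$ and $W=\{x_{i+1},\dots,x_{n-b}\}$. If the first player chooses $S=\{x_{i+1},\dots,x_n\}$, then every reply $T$ has at least $w$ points. By \eqref{eq:dom}, $W=L_w(S)\preceq T$, so $y_i\ge f(W)$.

Conversely, against any $S\in N_i(D)$, the second player can delete the $b$ highest points of $S$. This leaves a subset $T$ of $\{x_1,\dots,x_{n-b}\}$ with at least $w$ points. By \eqref{eq:dom}, $T\preceq W$, so $y_i\le f(W)$.

\medskip\noindent\textbf{Case $n\le m$.} We split the choices of $S$ by size. Choices with $|S|>b$ exist exactly when $n>b$. Against such a choice, deleting the $b$ highest points leaves a nonempty set of points at most $x_{n-b}$, so the inner minimum is at most $g_{n-b}$. The choice $S=U_{b+1}(D)$ is allowed, because $n-b-1\le i$. It attains $g_{n-b}$, since every reply is nonempty and has all its points at least $x_{n-b}$.

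If $|S|\le b$, every subset of $S$ is a possible reply. The inner minimum is then $\min\{f(\emptyset),f(\{\min S\})\}$, or $f(\emptyset)$ if $S$ is empty. This quantity is largest when the first player deletes the $\min\{i,n\}$ lowest points. That choice leaves at most $b$ points and gives $\min\{f(\emptyset),g_{i+1}\}$. The larger of the two values is $y_i$. \qed

\section{Necessity of the logarithmic factors}\label{app:packing}

We use the standard packing argument \citep{hardt2010geometry}.

\begin{lemma}\label{lem:packing}
Let $b>0$, and let $z_1,\dots,z_M$ be points of a normed space at pairwise distances greater than $4b$. Let $D_j$ consist of $n$ copies of $z_j$. If $A$ is $\rho$-DP and $\EE\|A(D_j)-z_j\|\le b$ for every $j$, then $\rho n\ge\log(M/2)$.
\end{lemma}
\begin{proof}
The closed balls of radius $2b$ around the $z_j$ are disjoint. By Markov's inequality, $A(D_j)$ lies in the $j$th ball with probability at least $1/2$. Hence $A(\emptyset)$ lies in it with probability at least $e^{-\rho n}/2$. Summing over $j$ gives $Me^{-\rho n}/2\le1$.
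\end{proof}

For the mean, $R(D_j,\eps)=0$ whenever $n>1/\eps$, since the benchmark may always output $z_j$. This has two consequences.

First, suppose that a $3\eps$-DP algorithm has error at most $C(R(D,\eps)\log(R\eps/\gamma)+\gamma/\eps)$ on all datasets in $[-R,R]$ of some size $n>1/\eps$. Apply Lemma~\ref{lem:packing} with $b=C\gamma/\eps$ and $M\ge R/(2b)$. This gives $n\ge\frac1{3\eps}\log\frac{R\eps}{4C\gamma}$, as claimed in Remark~\ref{rem:size}.

Second, suppose that $\eps\le1$ and that a $c\eps$-DP algorithm meets the error bound of Theorem~\ref{thm:metric} for the mean on a $d$-dimensional ball of radius $R$. Take $n=k+1\le2/\eps$ and $b=2\gamma$. By a volume argument we may take $M\ge(R/(8\gamma))^d$. Hence $c\ge\frac12\bigl(d\log\frac{R}{8\gamma}-\log2\bigr)$.

\end{document}
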